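\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\newcommand{\p}{{\sf P}}
\newcommand{\e}{{\sf E}}
\newcommand{\var}{{\sf var}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{Thm}{Theorem}
\newtheorem{remk}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}

\begin{center}
{\LARGE\bf Nearest neighbor estimation of entropy and dimension for singular distributions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip0.5cm

{\small\noindent
{\bf Abstract} We study nearest neighbor estimates for i.i.d. observations in $\R^d$ whose law need not have a Lebesgue density or lie on a manifold. Suppose that the law has a density with respect to the $s$-dimensional Hausdorff measure, and that its tails and its maximal and minimal functions satisfy a logarithmic integrability condition. We find a necessary and sufficient condition for consistency of the Kozachenko--Leonenko entropy estimate. It holds in the rectifiable case and for some purely unrectifiable laws. For noninteger $s$ it never holds, and the asymptotic error is at least a positive constant depending only on $s$ and $d$. We also prove that the Levina--Bickel dimension estimate, with any nondecreasing number of neighbors $3\le k_N=o(N)$, is inconsistent for every exact-dimensional law of noninteger dimension. Finally, for any law without atoms, the ratio of the second to the first neighbor distance has a Pareto limit with exponent $s$ if and only if $s$ is an integer and the law is asymptotically $s$-flat in probability.

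\vskip0.2cm\noindent
{\bf Key words} Kozachenko--Leonenko estimate; Levina--Bickel estimate; Hausdorff measure; maximal and minimal functions; rectifiability; uniform measures

\vskip0.2cm\noindent
{\bf MSC (2020)} 62G20, 60F15, 28A75, 28A80}

\section{Introduction}

The Shannon entropy of a random vector $X$ with a density $f$ in $\R^d$ is $-\e\log f(X)$. Kozachenko and Leonenko \cite{KL} proposed to estimate it from the distances between the observations and their nearest neighbors. Bulinski and Dimitrov \cite{BD} proved that this estimate is asymptotically unbiased and $L^2$-consistent without any smoothness of $f$. Besides logarithmic moments, their conditions involve only the largest and the smallest averages of $f$ over balls with a given center. Devroye and Gy\"orfi \cite{DG} then showed that, when the entropy is finite, $L^1$-consistency is equivalent to $\e\log(1+|X|)<\infty$.

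Multivariate data, however, often occupy a thin subset of the space. R\'enyi \cite{Renyi} associated two numbers with such a law, a dimension $s$ and an entropy in that dimension. On rectifiable sets the entropy is defined through the density with respect to the Hausdorff measure, see \cite{Kol}, and see \cite{Vig} for mixtures of several dimensions. Both numbers are commonly estimated by means of nearest neighbors. For the entropy one replaces the exponent $d$ by $s$ in the Kozachenko--Leonenko formula. For the dimension one uses the maximum likelihood estimate of Levina and Bickel \cite{LB}, or fits a Pareto law to the ratios of the first two neighbor distances \cite{Facco}.

These procedures come from one working hypothesis: near a typical observation, the mass of a ball of radius $r$ is proportional to $r^s$. For laws on manifolds their behavior is well understood. We refer to \cite{NK} and especially to Penrose and Yukich \cite{PY}, who proved limit theorems for the entropy and dimension estimates on $C^1$ submanifolds under boundedness assumptions on the density. The formulas make sense for every $s>0$ and are also applied to attractors and other fractals. Examples show that oscillations of the mass of small balls can then disturb statistics of this kind \cite{Theiler}, \cite{CD}, \cite{ADH}.

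Our aim is to determine for which laws the working hypothesis is true, and what happens to the estimates when it is false. We obtain three statistical results.

First, under a logarithmic version of the conditions of \cite{BD}, we characterize the laws for which the $s$-dimensional entropy is estimated consistently. They include the rectifiable laws, and for these the dimension need not be known and may vary from point to point. They include no law with noninteger $s$. Second, for an arbitrary law without atoms, a Pareto limit for the ratio of two distances forces $s$ to be an integer and the law to be locally close to Lebesgue measure on an $s$-dimensional plane. Third, the Levina--Bickel estimate is inconsistent for \emph{every} exact-dimensional law of noninteger dimension, whether the number of neighbors is fixed or increases as $o(N)$.

The geometric tools are the theorems of Marstrand \cite{Mar64} and Preiss \cite{Preiss} on uniform measures. They are usually applied when a limit of densities exists almost everywhere. Versions for averages over scales are due to Falconer and Springer \cite{FS} and Marstrand \cite{Mar96}; see also \cite{MP}. Nearest neighbor statistics give weaker information. They are averaged over the center of the ball, and the radius depends on the center (see \cite{Pestov} for the difficulties caused by this dependence in classification). We prove a rigidity theorem for balls of prescribed mass, with no density or doubling assumption. We then show that each of the three statistical properties is the equality case of an inequality, so that the errors at different points cannot cancel.

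Section 2 contains the definitions and the statements. Sections 3--6 give the proofs of the four theorems and their corollaries. The lemmas and an example are treated in the Appendix.

\section{Main results}

Let $X,X_1,X_2,\ldots$ be independent random vectors with a common law $\mu$ on $\R^d$. Throughout the paper $\mu$ has no atoms. For a sample of size $N$ put $n:=N-1$, and let $\rho_{i,1}\le\ldots\le\rho_{i,n}$ be the Euclidean distances from $X_i$ to the other observations. Ties are allowed. The closed ball with center $x$ and radius $r$ is denoted by $B(x,r)$.

For $0<p<1$ define the radius of the ball of mass $p$ by
$$
r_p(x):=\min\{r\ge0:\ \mu(B(x,r))\ge p\}.
$$
It is positive, finite and nondecreasing in $p$, and
\begin{equation}\label{quant}
r_p(x)\le r\iff \mu(B(x,r))\ge p,\qquad |r_p(x)-r_p(y)|\le|x-y|.
\end{equation}
Fix $s>0$. We measure the deviation from the working hypothesis by
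\begin{equation}\label{defect}
\Delta(x,p):=\int_0^1\Big|\frac{r_{up}(x)}{r_p(x)}-u^{1/s}\Big|\,du,\qquad
\Delta(p):=\int\Delta(x,p)\,\mu(dx).
\end{equation}
Both quantities lie in $[0,1]$. Let $\delta(s,d)$ be the infimum of $\Delta(p)$ over all $p\in(0,1)$ and all laws on $\R^d$ without atoms.

Introduce the magnified measures
$$
\mu_{x,p}(A):=p^{-1}\mu\big(x+r_p(x)A\big).
$$
The Radon measures on $\R^d$ form a Polish space in the vague topology, and we fix a metric for it. Put $V_s:=\pi^{s/2}/\Gamma(1+s/2)$. Let $\Hm^s$ be the Hausdorff measure constructed from the gauge $V_s({\rm diam}/2)^s$. For $s\in\{1,\ldots,d\}$ let $\mathcal F_s$ be the compact set of \emph{flat} measures $V_s^{-1}\Hm^s|_L$, where $L$ is an $s$-dimensional linear subspace. We call $\mu$ \emph{asymptotically $s$-flat} if $s\in\{1,\ldots,d\}$ and
$$
\dist(\mu_{X,p},\mathcal F_s)\to0\quad\mbox{in probability},\quad p\to0.
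$$

\begin{Thm}\label{geo}
$1)$ If $s\notin\{1,\ldots,d\}$, then $\delta(s,d)>0$.

$2)$ One has $\Delta(p)\to0$ as $p\to0$ if and only if $\mu$ is asymptotically $s$-flat.
\end{Thm}

The proof uses compactness and gives no numerical value for $\delta(s,d)$.

We turn to the entropy. Let $0<s\le d$ and suppose that $\mu(dx)=f(x)\Hm^s(dx)$ for a Borel function $f\ge0$. The $s$-dimensional entropy and its Kozachenko--Leonenko estimate are
\begin{equation}\label{KL}
H:=-\int\log f\,d\mu,\qquad H_N:=\frac1N\sum_{i=1}^N\zeta_i^{(s)},\qquad
\zeta_i^{(s)}:=\log\big(nV_s\rho_{i,1}^s\big)+\gamma,
\end{equation}
where $\gamma$ is Euler's constant. A set is \emph{$s$-rectifiable} if $s$ is an integer and the set is covered, up to an $\Hm^s$-null set, by countably many Lipschitz images of $\R^s$. We call $\mu$ $s$-rectifiable if $\{f>0\}$ is such a set. By analogy with \cite{BD}, put
$$
I(x,r):=\frac{\mu(B(x,r))}{V_sr^s},\qquad M(x):=\sup_{0<r\le1}I(x,r),\qquad m(x):=\inf_{0<r\le1}I(x,r),
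$$
$$
W(x):=|\log M(x)|+|\log m(x)|+\log(1+|x|).
$$
Our integrability condition is
$$
\int W\,d\mu<\infty.\eqno{\rm (L)}
$$
Let $\theta^*(x)$ and $\theta_*(x)$ be the upper and lower limits of $I(x,r)$ as $r\to0$. We will see that under (L) the numbers
$$
H,\qquad H^-:=-\int\log\theta^*\,d\mu,\qquad H^+:=-\int\log\theta_*\,d\mu
$$
are finite and satisfy $H\le H^-\le H^+$.

\begin{Thm}\label{ent}
Let $\mu=f\Hm^s$ satisfy {\rm (L)}.

$1)$ $H_N-\e H_N\to0$ a.s. This convergence also holds in $L^q$, $q\ge1$, whenever $\int W^qd\mu<\infty$.

$2)$ With $c:=s\,\delta(s,d)/11$, almost surely
\begin{equation}\label{gap}
H+c\le H^-+c\le\liminf_{N\to\infty}H_N\le\limsup_{N\to\infty}H_N\le H^+-c .
\end{equation}
The constant $c$ is positive if $s$ is not an integer.

$3)$ The following statements are equivalent:

\quad{\rm (a)} $\e H_N\to H$;

\quad{\rm (b)} $H_N\to H$ in probability;

\quad{\rm (c)} $H_N\to H$ a.s.;

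\quad{\rm (d)} $I(X,r)\to f(X)$ in probability as $r\to0$.

\noindent They hold if $\mu$ is $s$-rectifiable, and they imply that $\mu$ is asymptotically $s$-flat.
\end{Thm}

For $s=d$ the assumptions of \cite[Theorem 1]{BD} imply (L), and (d) follows from Lebesgue's differentiation theorem. Our interest is in $s<d$. On regular sets, (L) reduces to finiteness of the entropy.

\begin{cor}\label{ahl}
Let $E$ be a compact set such that $C^{-1}r^s\le\Hm^s(E\cap B(x,r))\le Cr^s$ for some $C$, all $x\in E$ and $0<r\le1$. Let $\mu=f\Hm^s$, where $f=0$ outside $E$ and $\int|\log f|\,d\mu<\infty$. Then {\rm (L)} holds. In particular, $H_N$ is strongly consistent for every such $f$ if $E$ is $s$-rectifiable, and is consistent for no such $f$ if $s$ is not an integer.
\end{cor}

The next estimate uses no information about the dimension and has no tuning parameter. Let $\widehat\zeta_i$ be a number of least absolute value among $\zeta_i^{(1)},\ldots,\zeta_i^{(d)}$ (the first one if there are several).

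\begin{cor}\label{strat}
Let $\mu=\sum_{j=1}^df_j\Hm^j$, where the sets $S_j:=\{f_j>0\}$ are disjoint and $S_j$ is $j$-rectifiable. Put $f:=\sum_jf_j$. Assume {\rm (L)}, where $I(x,r)$ is defined with $s=j$ for $x\in S_j$. Then
$$
\frac1N\sum_{i=1}^N\widehat\zeta_i\to-\int\log f\,d\mu\quad\mbox{a.s.}
$$
\end{cor}

\begin{remk}\normalfont
The argument of \cite{BD} starts from the exponential limit law of $nV_s\rho_{1,1}^s$ given $X_1=x$. The conditional probability that $\rho_{1,1}>r$ equals $(1-\mu(B(x,r)))^n$, so this limit law holds exactly when $I(x,r)$ has a positive finite limit. By the theorems of Marstrand and Preiss, this happens for $\mu$-almost all $x$ if and only if $\mu$ is $s$-rectifiable. Consistency is strictly weaker, as the following example shows.
\end{remk}

\begin{prop}\label{ex}
There is a Borel set $E\subset\R^2$ with $\Hm^1(E)=1$ which meets every $1$-rectifiable set in an $\Hm^1$-null set, and such that $\mu=\Hm^1|_E$ satisfies {\rm (L)} and {\rm (d)}.
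\end{prop}

In the remaining results $\mu$ need not have a density with respect to any Hausdorff measure, and no moment condition is imposed. Put
$$
Z_N:=\log(\rho_{1,2}/\rho_{1,1}).
$$
The method of \cite{Facco} assumes that $\p(\rho_{1,2}/\rho_{1,1}>t)\approx t^{-s}$ for $t\ge1$, that is, that $Z_N$ is nearly exponential with mean $1/s$.

\begin{Thm}\label{ratio}
Let $\mu$ be any law on $\R^d$ without atoms, and let $s>0$.

$1)$ Suppose that $Z_N$ converges in law to a variable $Z$ with $\e Z=1/s$. Then
$$
\var Z\ge s^{-2}+\delta(s,d)^2.
$$
If $\var Z=s^{-2}$, then $\mu$ is asymptotically $s$-flat.

$2)$ One has $\p(\rho_{1,2}/\rho_{1,1}>t)\to t^{-s}$ for all $t\ge1$ if and only if $\mu$ is asymptotically $s$-flat. In particular, such a limit is possible only for $s\in\{1,\ldots,d\}$.
\end{Thm}

With three neighbors there is an obstruction at every sample size. Under the working hypothesis, $\rho_{1,1}/\rho_{1,3}$ and $\rho_{1,2}/\rho_{1,3}$ would have the distribution functions $G_1(a):=2a^s-a^{2s}$ and $G_2(a):=a^{2s}$ on $[0,1]$.

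\begin{cor}\label{three}
For every law on $\R^d$ without atoms, every $s>0$ and every $N\ge4$,
$$
\max_{j=1,2}\ \sup_{0\le a\le1}\big|\p(\rho_{1,j}/\rho_{1,3}\le a)-G_j(a)\big|\ge\delta(s,d)^2.
$$
\end{cor}

Finally, for $3\le k_N<N$, the Levina--Bickel estimate is
\begin{equation}\label{LB}
\widehat s_N:=\frac1N\sum_{i=1}^N\ell_{N,i},\qquad
\ell_{N,i}:=(k_N-2)\Big(\sum_{j=1}^{k_N-1}\log\frac{\rho_{i,k_N}}{\rho_{i,j}}\Big)^{-1},
\end{equation}
where $1/0:=\infty$. The factor $k_N-2$ makes it unbiased under the working hypothesis. A law is \emph{exact-dimensional of dimension $s$} if $\log\mu(B(x,r))/\log r\to s$ as $r\to0$ for $\mu$-almost all $x$. All self-similar measures \cite{FH} and all ergodic hyperbolic measures of smooth diffeomorphisms of compact manifolds \cite{BPS} have this property.

\begin{Thm}\label{dim}
Let $\mu$ be exact-dimensional of dimension $s>0$. Let $k_N\ge3$ be nondecreasing, $k_N/N\to0$ and $k:=\lim k_N\le\infty$. Suppose that
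\begin{equation}\label{avg}
\limsup_{L\to\infty}\frac1L\int_0^L\Delta(e^{-\tau})\,d\tau\ge\varepsilon>0.
\end{equation}
If $s$ is not an integer, this is automatically true with $\varepsilon=\delta(s,d)$. Then $\widehat s_N$ does not converge to $s$ in probability, and
$$
\limsup_{N\to\infty}\widehat s_N\ge s+c\quad\mbox{a.s.},
$$
where $c>0$ depends only on $s$, $k$ and $\varepsilon$. For $k=\infty$ one can take $c=s^3\varepsilon^2/36$.
\end{Thm}

\begin{remk}\normalfont
The conclusion remains true with the factor $k_N-1$ in \eqref{LB}, since this only increases the estimate. The proof uses the convexity of $y\mapsto1/y$. It makes no claim about the variant in which the reciprocals $1/\ell_{N,i}$ are averaged before inversion.
\end{remk}

\section{Proof of Theorem 1}

Let $\mathcal U_s$ be the set of Radon measures $\nu$ on $\R^d$ such that $0\in\supp\nu$ and $\nu(B(y,a))=a^s$ for all $y\in\supp\nu$ and $a>0$. This set is vaguely compact. Indeed, the masses of balls are uniformly bounded, and each point in the support of a limit is a limit of points of the supports. Write $\mathcal D_a\nu(A):=a^{-s}\nu(aA)$. We use three known results.

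\vskip0.2cm\noindent
(F1) \cite[Theorem 2.19]{Mattila}. For finite Borel measures $\lambda,\nu$ on $\R^d$ and $t>0$,
$$
\lambda\Big\{x:\ \sup_{r>0}\frac{\nu(B(x,r))}{\lambda(B(x,r))}>t\Big\}\le\frac{C_d\,\nu(\R^d)}{t}.
$$
(F2) (Marstrand \cite{Mar64}; see \cite[Chapter 3]{DL}.) If $\mathcal U_s\ne\varnothing$, then $s\in\{1,\ldots,d\}$.

\vskip0.2cm\noindent
(F3) (Preiss \cite{Preiss}; see \cite[Chapter 6]{DL}.) For $\nu\in\mathcal U_s$ the vague limit $\nu_\infty:=\lim_{a\to\infty}\mathcal D_a\nu$ exists. If $\nu_\infty$ is flat, then $\nu$ is flat.
\vskip0.2cm

The following lemma adapts a standard device from the theory of tangent measures \cite[Chapter 14]{Mattila}. It is proved in the Appendix.

\begin{Lem}\label{spread}
Let $\mu_j$ be laws without atoms and $G_j$ Borel sets with $\mu_j(G_j)\to1$. There are Borel sets $G_j'\subset G_j$ with $\mu_j(G_j')\to1$ having the following property. If $x_j\in G_j'$ and $(\mu_j)_{x_j,p_j}\to\nu$ vaguely along a subsequence, then for each $y\in\supp\nu$ there are $y_j\in G_j$ such that $(y_j-x_j)/r_{p_j}(x_j)\to y$ along this subsequence.
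\end{Lem}

Here and below the radii carrying the index $j$ are computed for $\mu_j$.

\vskip0.2cm
{\it Step 1.} Call a sequence $(\mu_j,p_j)$ with $p_j\to0$ \emph{regular} if, for every $u>0$,
\begin{equation}\label{reg}
r_{up_j}(x)/r_{p_j}(x)\to u^{1/s}\quad\mbox{in $\mu_j$-probability}.
\end{equation}
We show that, for a regular sequence, $\mathcal U_s\ne\varnothing$ and
\begin{equation}\label{toU}
\dist\big((\mu_j)_{x,p_j},\mathcal U_s\big)\to0\quad\mbox{in $\mu_j$-probability}.
\end{equation}

A diagonal choice gives sets $G_j$ with $\mu_j(G_j)\to1$ on which the convergence in \eqref{reg} is uniform for each rational $u$. Compare $a^s$ with rational numbers on either side of it and apply \eqref{quant}. For any $y_j\in G_j$ we get
\begin{equation}\label{power}
p_j^{-1}\mu_j\big(B(y_j,a\,r_{p_j}(y_j))\big)\to a^s,\qquad a>0.
\end{equation}
By monotonicity the convergence is uniform on bounded sets of $a\ge0$.

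Take $x_j\in G_j'$ and put $\nu_j:=(\mu_j)_{x_j,p_j}$. By \eqref{power}, $\nu_j(B(0,a))\to a^s$. Hence the sequence $(\nu_j)$ is relatively compact, and each limit point $\nu$ has $0$ in its support. Pass to a subsequence converging to $\nu$. Fix $y\in\supp\nu$, choose $y_j$ by Lemma \ref{spread}, and set
$$
z_j:=\frac{y_j-x_j}{r_{p_j}(x_j)}\to y,\qquad q_j:=\frac{r_{p_j}(y_j)}{r_{p_j}(x_j)}.
$$
By \eqref{quant}, $q_j\le1+|z_j|$. Relation \eqref{power} says that $\nu_j(B(z_j,aq_j))\to a^s$. Let $q$ be a limit point of $(q_j)$. Comparing $B(z_j,aq_j)$ with balls centered at the origin, we obtain
$$
(aq-|y|)_+^s\le a^s\le(aq+|y|)^s,\qquad a>0.
$$
Letting $a\to\infty$ gives $q=1$. Thus $q_j\to1$. It follows that $\nu(B(y,a))=a^s$ for all $a>0$, and also that
\begin{equation}\label{shift}
(\mu_j)_{y_j,p_j}=\nu_j(z_j+q_j\,\cdot\,)\to\nu(y+\cdot\,).
\end{equation}
So $\nu\in\mathcal U_s$. The points $x_j\in G_j'$ were arbitrary, and \eqref{toU} follows.

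\vskip0.2cm
{\it Step 2.} Suppose that $\delta(s,d)=0$. Choose $\mu_j$ and $p_j$ for which the corresponding values $\Delta(p_j)$ tend to zero. If nondecreasing functions on $(0,1)$ converge in $L^1$ to a continuous function, they converge pointwise. Therefore \eqref{reg} holds for each $u\in(0,1)$. Taking quotients, we see that
$$
r_{uvp_j}(x)/r_{vp_j}(x)\to u^{1/s}\quad\mbox{in $\mu_j$-probability}
$$
whenever $0<v<1$ and $0<u<1/v$. If $v_j\to0$ slowly enough, this remains true with $v_j$ in place of $v$ for all rational $u>0$, and then for all $u>0$ by monotonicity. Thus $(\mu_j,v_jp_j)$ is regular. By Step 1 and (F2), $s\in\{1,\ldots,d\}$. This proves 1).

\vskip0.2cm
{\it Step 3.} Now fix $\mu$ with $\Delta(p)\to0$. As in Step 2,
\begin{equation}\label{rv}
r_{up}(X)/r_p(X)\to u^{1/s}\quad\mbox{in probability},\quad p\to0,
\end{equation}
for $u<1$. Taking reciprocals gives \eqref{rv} for all $u>0$. So $(\mu,p_j)$ is regular for every sequence $p_j\to0$, and $s\in\{1,\ldots,d\}$. By \eqref{toU} and the compactness of $\mathcal U_s$, each such sequence has a subsequence along which $\mu_{X,p_j}$ converges in law to a random element $\nu$ of $\mathcal U_s$. The set $\mathcal U_s$ may contain measures that are not flat, and we must show that $\nu$ is flat a.s.

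Let $\mathcal C$ be the compact set of those $\lambda\in\mathcal U_s$ for which $\mathcal D_a\lambda=\lambda$ for all $a>0$. The limit $\nu_\infty$ from (F3) belongs to $\mathcal C$. For fixed $a$, relation \eqref{rv} shows that $\mu_{X,a^sp_j}$ converges in law to $\mathcal D_a\nu$. Hence we can choose $a_j\to\infty$ so slowly that $p_j':=a_j^sp_j\to0$ and
\begin{equation}\label{down}
\mu_{X,p_j'}\to\nu_\infty\quad\mbox{in law}.
\end{equation}
In particular, $\dist(\mu_{X,p_j'},\mathcal C)\to0$ in probability.

Repeat Step 1 for the regular sequence $(\mu,p_j')$, choosing $G_j$ so that, in addition,
$$
\sup_{y\in G_j}\dist(\mu_{y,p_j'},\mathcal C)\to0.
$$
Let $\lambda$ be a limit point of $\mu_{x_j,p_j'}$ with $x_j\in G_j'$. By \eqref{shift}, $\lambda(y+\cdot\,)\in\mathcal C$ for every $y\in\supp\lambda$. Thus $\supp\lambda$ is invariant under dilations about each of its points. It therefore contains the line through any two of its points, and so it is a linear subspace. The measure $\lambda$ gives mass $a^s$ to every ball of radius $a$ in this subspace. Hence it is a multiple of Lebesgue measure there \cite[Theorem 3.4]{Mattila}, the subspace has dimension $s$, and $\lambda\in\mathcal F_s$.

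Consequently $\dist(\mu_{X,p_j'},\mathcal F_s)\to0$ in probability. By \eqref{down}, $\nu_\infty$ is flat a.s., and by (F3) so is $\nu$. Hence $\mu$ is asymptotically $s$-flat.

Conversely, if $\mu_{x_j,p_j}$ converges to an element of $\mathcal F_s$, then $\mu_{x_j,p_j}(B(0,a))\to a^s$ for all $a$. By \eqref{quant}, $\Delta(x_j,p_j)\to0$. Since $\mathcal F_s$ is compact and $\Delta(x,p)\le1$, asymptotic flatness implies $\Delta(p)\to0$. $\square$

\section{Proof of Theorem 2}

We need two lemmas, both proved in the Appendix. The second allows the dimension to depend on the point, as required for Corollary \ref{strat}.

\begin{Lem}\label{dens}
For a finite measure $\mu=f\Hm^s$ one has $2^{-s}f\le\theta^*\le f$ $\mu$-a.e. If $\{f>0\}$ is $s$-rectifiable, then $\theta_*=\theta^*=f$ $\mu$-a.e.
\end{Lem}

\begin{Lem}\label{slln}
Let $\sigma:\R^d\to(0,\infty)$ be a Borel function with finitely many values. Define $W(x)$ with $s=\sigma(x)$, and put $\zeta_i:=\zeta_i^{(\sigma(X_i))}$. Suppose that $\int W^qd\mu<\infty$ for some $q\ge1$. Then, for some $N_0$, the variables $|\zeta_1|^q$, $N\ge N_0$, are uniformly integrable. Moreover, for every Lipschitz function $\varphi$,
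$$
\frac1N\sum_{i=1}^N\varphi(\zeta_i)-\e\varphi(\zeta_1)\to0\quad\mbox{a.s.}
$$
\end{Lem}

Statement 1) follows from Lemma \ref{slln}, because the bound $|H_N|^q\le N^{-1}\sum_i|\zeta_i|^q$ makes $|H_N|^q$ uniformly integrable. By Lemma \ref{dens},
$$
m\le\theta_*\le\theta^*\le f\le2^sM\quad\mbox{$\mu$-a.e.}
$$
So the logarithms of $f$, $\theta^*$ and $\theta_*$ are integrable, and $H\le H^-\le H^+$. It remains to study $\e H_N$.

\vskip0.2cm
{\it Step 1.} Let $U_{(1)}<\ldots<U_{(n)}$ be the order statistics of $n$ independent uniform variables on $(0,1)$, independent of $X$. By \eqref{quant}, $p\mapsto r_p(x)$ is the quantile function of $|X-x|$. Therefore, with or without ties,
\begin{equation}\label{rep}
(X_1,\rho_{1,1},\ldots,\rho_{1,n})\stackrel{law}{=}\big(X,r_{U_{(1)}}(X),\ldots,r_{U_{(n)}}(X)\big).
\end{equation}
Put $J(x,p):=p/(V_sr_p(x)^s)$. For $t>0$ and $tV_sr^s<1$, relation \eqref{quant} gives
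\begin{equation}\label{IJ}
I(x,r)\ge t\iff J(x,tV_sr^s)\ge t.
\end{equation}
This has two consequences. First, the upper and lower limits of $J(x,p)$ as $p\to0$ are $\theta^*(x)$ and $\theta_*(x)$. Second, (d) is equivalent to
\begin{equation}\label{dJ}
J(X,p)\to f(X)\quad\mbox{in probability},\quad p\to0.
\end{equation}
Indeed, nonnegative functions $g_r$ converge to $f$ in $\mu$-probability if and only if
$\mu(\{g_r\ge t\}\triangle\{f\ge t\})\to0$ for each $t>0$ with $\mu\{f=t\}=0$.

\vskip0.2cm
{\it Step 2.} Let $g$ be one of the functions $f$, $\theta^*$, $\theta_*$, and put $D(x,p):=\log(g(x)/J(x,p))$. As in \cite{BiD} and \cite{DG}, we separate a distribution-free term. By \eqref{rep},
\begin{equation}\label{split}
\zeta_1^{(s)}\stackrel{law}{=}\big(\log(nU_{(1)})+\gamma\big)-\log g(X)+D(X,U_{(1)}).
\end{equation}
The first term is bounded in $L^2$, and its mean $\log n+\gamma-\sum_{j\le n}1/j$ tends to zero. By Lemma \ref{slln}, the variables $D(X,U_{(1)})$ are uniformly integrable for large $n$.

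If $g=f$ or $g=\theta^*$, then $\liminf_{p\to0}D(x,p)\ge0$ $\mu$-a.e. by Step 1. So the negative part of $D(X,U_{(1)})$ tends to zero in probability, and hence in mean. If $g=\theta_*$, the same is true of the positive part. Thus, with $b_n:=\e|D(X,U_{(1)})|$,
\begin{equation}\label{bias}
\e H_N=-\int\log g\,d\mu\pm b_n+o(1).
\end{equation}
The sign is plus for $g=f$ and $g=\theta^*$, and minus for $g=\theta_*$.

The density of $U_{(1)}$ is at least $n/e$ on $(0,1/n)$. Hence
\begin{equation}\label{beta}
\beta_n:=n\int_0^{1/n}\!\!\int|D(x,p)|\,\mu(dx)\,dp\le e\,b_n.
\end{equation}

{\it Step 3.} By the definition of $D$,
\begin{equation}\label{incr}
\log\frac{r_{up}(x)}{r_p(x)}-\frac{\log u}{s}=\frac{D(x,up)-D(x,p)}{s}.
\end{equation}
The exponential function is $1$-Lipschitz on $(-\infty,0]$. So, for every $p$,
$$
s\,\delta(s,d)\le s\Delta(p)\le\int\!\!\int_0^1\big(|D(x,up)|+|D(x,p)|\big)\,du\,\mu(dx).
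$$
Average over $p$ with the density $2n^2p$ on $(0,1/n)$. If $u$ is uniform and independent of $p$, then $up$ has the density $2n(1-nv)$, $0<v<1/n$. Both densities are at most $2n$. Therefore
$$
s\,\delta(s,d)\le4\beta_n\le4e\,b_n\le11\,b_n.
$$
Apply \eqref{bias} with $g=\theta^*$ and with $g=\theta_*$. Together with statement 1), this gives \eqref{gap}. The positivity of $c$ for noninteger $s$ is part 1) of Theorem \ref{geo}.

\vskip0.2cm
{\it Step 4.} Statements (a), (b) and (c) are equivalent by 1). Take $g=f$. By \eqref{bias}, (a) means that $b_n\to0$. If \eqref{dJ} holds, then $D(X,U_{(1)})\to0$ in probability, and uniform integrability gives $b_n\to0$.

Conversely, let $b_n\to0$ and fix $\eta>0$. The function $D(x,p)+\log p$ is nondecreasing in $p$. So if $D(x,p)>2\eta$, then $D(x,\cdot)>\eta$ on $[p,e^\eta p]$. If $D(x,p)<-2\eta$, then $D(x,\cdot)<-\eta$ on $[e^{-\eta}p,p]$. For $n:=\lfloor e^{-\eta}/p\rfloor$ it follows that
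$$
\eta(1-e^{-\eta})\,np\;\p(|D(X,p)|>2\eta)\le\beta_n.
$$
As $p\to0$ we have $np\to e^{-\eta}$, and $\beta_n\to0$ by \eqref{beta}. This proves \eqref{dJ}, and hence (d).

Rectifiability implies (d) by Lemma \ref{dens}. Finally, \eqref{dJ} and \eqref{incr} give $\Delta(p)\to0$ by bounded convergence. So $\mu$ is asymptotically $s$-flat by Theorem \ref{geo}. $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{ahl}.} We use weak type inequalities, as was done for Lebesgue measure in \cite{DG}. Let $\lambda:=\Hm^s|_E$, which is a finite measure, and put
$$
g_1(x):=\sup_{r>0}\frac{\mu(B(x,r))}{\lambda(B(x,r))},\qquad g_2(x):=\sup_{r>0}\frac{\lambda(B(x,r))}{\mu(B(x,r))}.
$$
On $E$ we have $M\le Cg_1$ and $1/m\le Cg_2$. Since $m\le M$ and $E$ is bounded, it suffices to show that $\log^+g_1$ and $\log^+g_2$ are $\mu$-integrable. For $g_2$ this is immediate from (F1). Considering the cases $g_1\le f^2$ and $g_1>f^2$, we get
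$$
f\log^+g_1\le2f\log^+f+\sqrt{g_1}\,\log^+g_1.
$$
The first term on the right is $\lambda$-integrable by assumption, and the second by (F1). $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{strat}.} Put $\sigma:=j$ on $S_j$ and $\sigma:=d$ elsewhere, and let $\zeta_i$ be as in Lemma \ref{slln}. By the density theorem for Radon measures \cite[Corollary 2.14]{Mattila},
$\mu(S_j\cap B(x,r))/\mu(B(x,r))\to1$ for $\mu$-almost all $x\in S_j$. Lemma \ref{dens}, applied to $f_j\Hm^j$, now gives $I(x,r)\to f(x)$ $\mu$-a.e. In particular, $\log f$ is integrable. Relations \eqref{IJ} and \eqref{split} remain valid with $s=\sigma(x)$. With Lemma \ref{slln} they yield
$$
\frac1N\sum_{i=1}^N\zeta_i\to-\int\log f\,d\mu\quad\mbox{a.s.}
$$
For $1\le j,l\le d$ one has $\zeta_i^{(l)}=(1-l/j)\log n+(l/j)\zeta_i^{(j)}+O(1)$, where the remainder depends only on $j$ and $l$. Fix $K>0$. For all large $N$ it follows that $|\zeta_i|\le2K$ implies $\widehat\zeta_i=\zeta_i$. Since always $|\widehat\zeta_i|\le|\zeta_i|$, we get
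$$
|\widehat\zeta_i-\zeta_i|\le4(|\zeta_i|-K)_+.
$$
By Lemma \ref{slln}, the upper limit of the average of the right-hand side is a.s. at most $4\sup_{N\ge N_0}\e(|\zeta_1|-K)_+$. This bound tends to zero as $K\to\infty$. $\square$

\section{Proof of Theorem 3}

Consider the random nondecreasing functions
$$
\psi_n(v):=\log\frac{r_{v/n}(X)}{r_{1/n}(X)},\qquad0<v<n.
$$
By \eqref{rep}, $Z_N$ has the law of $\psi_n(nU_{(2)})-\psi_n(nU_{(1)})$. The pair $(nU_{(1)},nU_{(2)})$ converges in law to the first two points $(\Gamma_1,\Gamma_2)$ of a unit rate Poisson process. In Steps 1--3 we assume the hypothesis of statement 1).

\vskip0.2cm
{\it Step 1.} Any sequence of integers tending to infinity has a subsequence along which the values of $\psi_n$ at positive rational points converge jointly in law in $[-\infty,\infty]$. Their limits are a.s. finite. Indeed, for $a<1<b$ the event $\{nU_{(1)}<a,\ nU_{(2)}>b\}$ is independent of $\psi_n$, and its probability has a positive limit. On this event
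$$
\psi_n(nU_{(2)})-\psi_n(nU_{(1)})\ge\psi_n(b)-\psi_n(a)=|\psi_n(b)|+|\psi_n(a)|.
$$
So the tightness of $(Z_N)$ implies that of $\psi_n(a)$ and $\psi_n(b)$.

By Skorokhod's representation we may assume that the values at rational points converge a.s. Extend the limit to a nondecreasing function $\psi$ on $(0,\infty)$. Then $\psi(1)=0$, and $\psi_n(v_n)\to\psi(v)$ whenever $v_n\to v$ and $\psi$ is continuous at $v$. Take $(\Gamma_1,\Gamma_2)$ independent of $\psi$.

\vskip0.2cm
{\it Step 2.} Fix $t>0$ and apply \eqref{rep} to a sample of size $\lfloor tn\rfloor+1$, keeping the same function $\psi_n$. The points $\Gamma_1/t$ and $\Gamma_2/t$ are a.s. continuity points of $\psi$. Since $Z_N$ converges along the full sequence of sample sizes,
\begin{equation}\label{allt}
Z\stackrel{law}{=}\psi(\Gamma_2/t)-\psi(\Gamma_1/t)\quad\mbox{for every }t>0.
\end{equation}
Let $\Lambda$ be the expectation of the random Stieltjes measure $d\psi$. Taking expectations in \eqref{allt}, we obtain
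$$
\frac1s=\int_0^\infty\p(\Gamma_1<tv\le\Gamma_2)\,\Lambda(dv)=t\int_0^\infty e^{-tv}\,v\Lambda(dv),\qquad t>0.
$$
The uniqueness theorem for Laplace transforms gives $\Lambda(dv)=dv/(sv)$.

\vskip0.2cm
{\it Step 3.} Realize $Z$ as $\psi(\Gamma_2)-\psi(\Gamma_1)$. By Step 2,
$$
\e(Z\mid\Gamma_1,\Gamma_2)=s^{-1}\log(\Gamma_2/\Gamma_1)=:Z_0.
$$
The variable $Z_0$ is exponential with mean $1/s$. Hence
\begin{equation}\label{varZ}
\var Z=s^{-2}+\e(Z-Z_0)^2\ge s^{-2}+\big(\e|e^{-Z}-e^{-Z_0}|\big)^2.
\end{equation}
The ratio $U_{(1)}/U_{(2)}$ is uniform and independent of $U_{(2)}$. So, along our subsequence,
$$
\e|e^{-Z}-e^{-Z_0}|=\lim\e\Big|\frac{r_{U_{(1)}}(X)}{r_{U_{(2)}}(X)}-\Big(\frac{U_{(1)}}{U_{(2)}}\Big)^{1/s}\Big|=\lim\e\Delta(U_{(2)})\ge\delta(s,d).
$$
This proves the variance bound.

If $\var Z=s^{-2}$, then $Z=Z_0$ a.s. by \eqref{varZ}. The pair $(\Gamma_1,\Gamma_2)$ has a positive density on $\{0<v_1<v_2\}$. Therefore, almost surely, $\psi(v)-s^{-1}\log v$ is constant for Lebesgue almost all $v$. By monotonicity and $\psi(1)=0$, we get $\psi(v)=s^{-1}\log v$ for all $v$. This limit does not depend on the subsequence. Using monotonicity again, we conclude that
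\begin{equation}\label{loc}
\psi_n(v)\to s^{-1}\log v\quad\mbox{in probability, uniformly on compact subsets of }(0,\infty).
\end{equation}
Taking $n=\lfloor1/p\rfloor$ gives \eqref{rv}, and thus $\Delta(p)\to0$. By Theorem \ref{geo}, $\mu$ is asymptotically $s$-flat. This proves 1) and the ``only if'' part of 2).

\vskip0.2cm
{\it Step 4.} If $\mu$ is asymptotically $s$-flat, then $\Delta(p)\to0$, so \eqref{rv} holds. By monotonicity it implies \eqref{loc}. Hence $Z_N$ converges in law to $s^{-1}\log(\Gamma_2/\Gamma_1)$, which is the asserted limit. $\square$

\vskip0.3cm
{\it Proof of Corollary \ref{three}.} Condition in \eqref{rep} on $X=x$ and $U_{(3)}=p$. The two ratios are then the minimum and the maximum of two independent copies of $r_{up}(x)/r_p(x)$, where $u$ is uniform. Let $F$ be the distribution function of one copy. The area between two distribution functions equals the area between their quantile functions, so
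$$
\int_0^1|F(a)-a^s|\,da=\Delta(x,p).
$$
Put $e_j(a):=\p(\rho_{1,j}/\rho_{1,3}\le a)-G_j(a)$. The two probabilities here are $\e(2F(a)-F(a)^2)$ and $\e F(a)^2$. Therefore
$$
\e(F(a)-a^s)^2=(1-a^s)e_2(a)-a^se_1(a)\le\max_{j=1,2}|e_j(a)|.
$$
By the Cauchy--Schwarz inequality, the integral of the left-hand side over $[0,1]$ is at least $(\e\Delta(U_{(3)}))^2\ge\delta(s,d)^2$. $\square$

\section{Proof of Theorem 4}

The denominator in \eqref{LB} has the correct mean when averaged over all scales. Condition \eqref{avg} forces it to fluctuate, and inversion turns these fluctuations into a positive bias.

\vskip0.2cm
{\it Step 1.} It suffices to find $K<\infty$ such that
\begin{equation}\label{goal}
\limsup_{N\to\infty}\e\min\{\ell_{N,1},K\}\ge s+c.
\end{equation}
Indeed, put $Y_N:=N^{-1}\sum_i\min\{\ell_{N,i},K\}$, so that $0\le Y_N\le\min\{\widehat s_N,K\}$. Then \eqref{goal} excludes the convergence of $\widehat s_N$ to $s$ in probability. Moreover, $\limsup Y_N$ is invariant under finite permutations of the observations. It is a.s. constant by the Hewitt--Savage law, and the constant is at least $s+c$ by Fatou's lemma applied to $K-Y_N$.

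\vskip0.2cm
{\it Step 2.} For $\tau>0$ and $t\ge0$ put
$$
\phi_x(\tau):=-\log r_{e^{-\tau}}(x),\qquad a_x(\tau,t):=\phi_x(\tau+t)-\phi_x(\tau)\ge0.
$$
In this notation
\begin{equation}\label{Dtau}
\Delta_x(\tau):=\Delta(x,e^{-\tau})=\int_0^\infty\big|e^{-a_x(\tau,t)}-e^{-t/s}\big|\,e^{-t}dt.
\end{equation}
Exact dimensionality and \eqref{quant} give $\phi_x(\tau)/\tau\to1/s$ as $\tau\to\infty$ for $\mu$-almost all $x$. We consider only such $x$. In particular, $\phi_x(\tau)-\phi_x(1)\le C_x\tau$ for $\tau\ge1$.

Write $\langle g\rangle_L:=L^{-1}\int_1^Lg(\tau)\,d\tau$ for $L\ge1$. Then
\begin{equation}\label{tele}
\langle a_x(\cdot,t)\rangle_L=\frac1L\int_0^t\big(\phi_x(L+v)-\phi_x(1+v)\big)\,dv\to\frac ts,\qquad L\to\infty,
\end{equation}
and these averages are bounded by $C_xt(1+t)$.

Put $\tau_N:=-\log U_{(k_N)}$. Given $U_{(k_N)}$, the smaller order statistics are distributed as an ordered uniform sample from $(0,U_{(k_N)})$. So \eqref{rep} yields
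\begin{equation}\label{lrep}
\ell_{N,1}\stackrel{law}{=}(k_N-2)\Big/\sum_{j=1}^{k_N-1}a_X(\tau_N,t_j),
\end{equation}
where the $t_j$ are standard exponential and $X,\tau_N,t_1,t_2,\ldots$ are independent.

\vskip0.2cm
{\it Step 3.} Let $k<\infty$. We may assume that $k_N=k$. The density of $U_{(k)}$ is $n\binom{n-1}{k-1}p^{k-1}(1-p)^{n-k}$, and
$$
\sum_{n\ge k}\binom{n-1}{k-1}p^{k-1}(1-p)^{n-k}=\frac1p.
$$
Thus $\sum_{n\ge k}n^{-1}{\rm Law}(\tau_{n+1})$ is Lebesgue measure on $(0,\infty)$. The partial sum over $n\le e^L$ has total mass $L+O(1)$. Its mass on $(L,\infty)$ is at most $1$, because $\p(U_{(k)}<e^{-L})\le ne^{-L}$. Hence this partial sum differs from Lebesgue measure on $[1,L]$ by $O(1)$ in total variation. An upper limit is not smaller than the upper limit of logarithmic averages, so
\begin{equation}\label{logavg}
\limsup_{N\to\infty}\e\min\{\ell_{N,1},K\}\ge\limsup_{L\to\infty}\int\langle g_x\rangle_L\,\mu(dx),
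\end{equation}
where
$$
g_x(\tau):=\e\min\{(k-2)/S,K\},\qquad S:=\sum_{j=1}^{k-1}a_x(\tau,t_j).
$$
For the rest of this step, expectations are taken over the $t_j$ only.

Put $T:=s^{-1}\sum_{j<k}t_j$, $w:=(k-2)/T$ and $z:=1-S/T\le1$. Since $k\ge3$, we have $\e w=s$. Also
$$
\frac{k-2}{S}=\frac{w}{1-z}\ge w(1+z+z_+^2),
$$
and the right-hand side is at most $3w$. Therefore
\begin{equation}\label{tang}
g_x(\tau)\ge s+\e wz+\e wz_+^2-\kappa_K,\qquad\kappa_K:=\e(3w-K)_+.
\end{equation}
By \eqref{tele}, $\langle S\rangle_L\to T$ and $\langle S\rangle_L\le C_x'T(1+T)$. The variable $w(1+T)$ is integrable. Tonelli's theorem and dominated convergence now give
\begin{equation}\label{lin}
\langle\e wz\rangle_L\to0.
\end{equation}

Next we bound the quadratic term. Put $\eta:=\varepsilon/6$ and $t_0:=\log(2/\eta)$. Suppose that $\Delta_x(\tau)\ge3\eta$. By \eqref{Dtau}, the event $|a_x(\tau,t_1)-t_1/s|>\eta$ has probability at least $2\eta$. So, for one choice of sign, the event
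$$
\pm\big(a_x(\tau,t_1)-t_1/s\big)>\eta,\qquad t_1\le t_0,
$$
has probability at least $\eta/2$. If it occurs for all of $t_1,\ldots,t_{k-1}$, then $|S-T|\ge(k-1)\eta$ and $T\le(k-1)t_0/s$. It follows that
$$
\e w|z|=(k-2)\,\e\frac{|S-T|}{T^2}\ge c_1:=\Big(\frac\eta2\Big)^{k-1}\frac{(k-2)\eta s^2}{(k-1)t_0^2}.
$$
Since $\Delta_x\le1$, we have $\e w|z|\ge c_1(\Delta_x(\tau)-3\eta)$ for all $\tau$. Now use $2z_+=|z|+z$, relation \eqref{lin} and the Cauchy--Schwarz inequality $\langle\e wz_+\rangle_L^2\le s\langle\e wz_+^2\rangle_L$. From \eqref{tang} we obtain
$$
\langle g_x\rangle_L\ge s-\kappa_K+\frac{c_1^2}{4s}\big(\langle\Delta_x\rangle_L-3\eta\big)_+^2+o(1).
$$
The remainder depends on $x$. All other terms are bounded uniformly in $x$ and $L$, so dominated convergence allows us to integrate this asymptotic inequality in $x$. By Jensen's inequality and \eqref{avg}, the right-hand side of \eqref{logavg} is at least $s-\kappa_K+c_1^2\varepsilon^2/(16s)$. Since $\kappa_K\to0$ as $K\to\infty$, we get \eqref{goal} with $c=c_1^2\varepsilon^2/(32s)$.

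\vskip0.2cm
{\it Step 4.} Let $k=\infty$. Define
$$
A_x(\tau):=\int_0^\infty a_x(\tau,t)e^{-t}dt=\overline\phi_x(\tau)-\phi_x(\tau),\qquad
\overline\phi_x(\tau):=e^\tau\int_\tau^\infty\phi_x(v)e^{-v}dv,
$$
and put $z_x:=1-sA_x$. Step 2 gives $A_x(\tau)=o(\tau)$ and $\langle z_x\rangle_L\to0$. The function $\overline\phi_x$ is locally absolutely continuous with derivative $A_x$. Hence
$$
a_x(\tau,t)=\int_\tau^{\tau+t}A_x(v)\,dv+A_x(\tau)-A_x(\tau+t).
$$
Subtract $t/s$, take absolute values and integrate against $e^{-t}dt$. By \eqref{Dtau},
$$
s\Delta_x(\tau)\le|z_x(\tau)|+2\int_0^\infty|z_x(\tau+t)|e^{-t}dt.
$$
The integral of the right-hand side over $[1,L]$ is at most
$$
3\int_1^L|z_x(\tau)|\,d\tau+2\int_0^\infty|z_x(L+v)|e^{-v}dv,
$$
and the last term is $o(L)$. Since $|z_x|=2(z_x)_+-z_x$, we conclude that
\begin{equation}\label{six}
s\langle\Delta_x\rangle_L\le6\langle(z_x)_+\rangle_L+o(1).
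\end{equation}

For $y\ge0$ put $h(y):=s(1+z+z_+^2)_+$, where $z=1-sy$. This function is continuous, convex and nonincreasing. It vanishes for $y\ge2/s$ and satisfies $h(y)\le\min\{1/y,3s\}$. By \eqref{six} and the Cauchy--Schwarz inequality,
$$
\langle h(A_x)\rangle_L\ge s+\frac{s^3}{36}\langle\Delta_x\rangle_L^2+o(1).
$$
Integrating in $x$ as in Step 3 and using \eqref{avg}, we get
\begin{equation}\label{pop}
\limsup_{\tau\to\infty}\e h(A_X(\tau))\ge s+s^3\varepsilon^2/36.
\end{equation}

It remains to pass from scales to sample sizes. By \eqref{lrep} and Jensen's inequality in the variables $t_j$,
$$
\e\min\{\ell_{N,1},3s\}\ge\e\,h\Big(\frac{k_N-1}{k_N-2}A_X(\tau_N)\Big).
$$
The function $e^{-\tau}A_x(\tau)=\int_\tau^\infty(\phi_x(v)-\phi_x(\tau))e^{-v}dv$ is nonincreasing. Fix $\eta>0$, and let $N(\tau)$ be the first $N$ with $k_N/N\le e^{-\tau-\eta}$. Then $N(\tau)\to\infty$ as $\tau\to\infty$. Since $k_N$ is nondecreasing, $k_{N(\tau)}/N(\tau)\sim e^{-\tau-\eta}$. The variable $U_{(k_N)}$ has mean $k_N/N$ and variance at most $k_N/N^2$. Therefore
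$$
\p(\tau\le\tau_{N(\tau)}\le\tau+2\eta)\to1.
$$
On this event $A_X(\tau_{N(\tau)})\le e^{2\eta}A_X(\tau)$. Consequently,
$$
\e\min\{\ell_{N(\tau),1},3s\}\ge\e h\big(e^{3\eta}A_X(\tau)\big)+o(1),\qquad\tau\to\infty.
$$
As $\eta\to0$, $h(e^{3\eta}y)\to h(y)$ uniformly in $y\ge0$. So \eqref{pop} gives \eqref{goal} with $K=3s$ and $c=s^3\varepsilon^2/36$. $\square$

\section{Appendix}

{\it Proof of Lemma \ref{spread}.} Put $\eta_j:=(1-\mu_j(G_j))^{1/2}+1/j$. Let $G_j'$ consist of those $x\in G_j$ for which
$$
\mu_j(B(x,r)\setminus G_j)\le\eta_j\,\mu_j(B(x,r))\quad\mbox{for all }r>0.
$$
By (F1), $\mu_j(G_j')\to1$. Suppose that $x_j\in G_j'$ and $\nu_j:=(\mu_j)_{x_j,p_j}\to\nu$. In any fixed ball $B(0,R)$, the complement of $(G_j-x_j)/r_{p_j}(x_j)$ has $\nu_j$-measure at most $\eta_j\nu_j(B(0,R))$, which tends to zero. On the other hand, the $\nu_j$-measure of an open ball centered at $y\in\supp\nu$ has a positive lower limit. So every such ball meets $(G_j-x_j)/r_{p_j}(x_j)$ for all large $j$. $\square$

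\vskip0.3cm
{\it Proof of Lemma \ref{dens}.} For $t>0$ the set $E:=\{f>t\}$ has finite $\Hm^s$-measure. Apply the differentiation theorem \cite[Corollary 2.14]{Mattila} to $\mu$ and to $\Hm^s|_E$. For $\mu$-almost all $x\in E$, as $r\to0$,
$$
\frac{\mu(E\cap B(x,r))}{\mu(B(x,r))}\to1,\qquad\frac{\mu(E\cap B(x,r))}{\Hm^s(E\cap B(x,r))}\to f(x).
$$
For $\Hm^s$-almost all $x\in E$, the upper limit of $\Hm^s(E\cap B(x,r))/(V_sr^s)$ lies in $[2^{-s},1]$. If $E$ is $s$-rectifiable, the limit exists and equals $1$. These are Theorems 6.2 and 16.2 of \cite{Mattila}. It remains to let $t\to0$ along a sequence. $\square$

\vskip0.3cm
{\it Proof of Lemma \ref{slln}.} Write $\zeta_i=\zeta_i'+\sigma(X_i)\log^+\rho_{i,1}$, where $\zeta_i'$ is defined with $\min\{\rho_{i,1},1\}$ in place of $\rho_{i,1}$. Choose $N_0\ge3$ so that $nV_s\ge1$ for $N\ge N_0$ and all values $s$ of $\sigma$.

Fix $x$ with $W(x)<\infty$ and put $s=\sigma(x)$. For $v\in\R$ define $r$ by $nV_sr^s=e^{v-\gamma}$. If $v\le0$, then $r<1$ and
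$$
\p(\zeta_1'\le v\mid X_1=x)\le n\mu(B(x,r))\le M(x)e^{v}.
$$
For every $v$,
$$
\p(\zeta_1'>v\mid X_1=x)\le\exp\{-m(x)e^{v-\gamma}\},
$$
because this probability equals $(1-\mu(B(x,r)))^n$ if $r<1$ and vanishes otherwise. Hence, with an absolute constant $C$,
\begin{equation}\label{tail}
\p\big(|\zeta_1'|>W(X_1)+u\big)\le Ce^{-u},\qquad u\ge0.
\end{equation}
Also $\log^+\rho_{1,1}\le W(X_1)+W(X_2)$. This proves the uniform integrability.

Since $\rho_{1,1}\to0$ a.s., we have $\e\log^+\rho_{1,1}\to0$. For fixed $l$, the strong law of large numbers, applied conditionally on $X_1,\ldots,X_l$, gives
$$
\limsup_{N\to\infty}\frac1N\sum_{i=1}^N\log^+\rho_{i,1}\le\int\log^+\min_{j\le l}|x-X_j|\,\mu(dx)\quad\mbox{a.s.}
$$
The expectation of the right-hand side tends to zero as $l\to\infty$, so the left-hand side vanishes a.s. Thus it suffices to prove the strong law for the $\zeta_i'$.

Let $\zeta_i''$ be the point of $[-4\log N,4\log N]$ nearest to $\zeta_i'$. Uniform integrability gives $\e|\zeta_1'-\zeta_1''|\to0$. By \eqref{tail} and the Borel--Cantelli lemma, almost surely $|\zeta_i'|\le W(X_i)+3\log N$ for all $i\le N$ once $N$ is large. Then
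$$
\frac1N\sum_{i=1}^N|\zeta_i'-\zeta_i''|\le\frac1N\sum_{i=1}^N\big(W(X_i)-\log N\big)_+.
$$
The right-hand side tends to zero a.s., by the strong law and the integrability of $W$.

For the $\zeta_i''$ we use the usual cone argument, see \cite{BiD}. Cover $\R^d$ by $C_d$ cones with apex $y$ and angular diameter at most $\pi/3$. If $x'$ and $x''$ lie in one cone and $|x'-y|\le|x''-y|$, then $|x'-x''|\le|x''-y|$. So inserting or deleting a point at $y$ changes the nearest neighbor distance of at most one other point in each cone. Therefore, replacing one observation changes $N^{-1}\sum_i\varphi(\zeta_i'')$ by at most $C'(\log N)/N$. By McDiarmid's inequality \cite{McD}, this average deviates from its mean by more than $\eta$ with probability at most $2\exp\{-2\eta^2N/(C'\log N)^2\}$. These probabilities are summable in $N$. $\square$

\vskip0.3cm
{\it Proof of Proposition \ref{ex}.} We use a graph of the type studied by Besicovitch and Dickinson \cite{Dick}. For $j\ge4$ put
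$$
l_j:=2^{-j^2},\qquad h_j:=2^{-\lceil\log_2j\rceil}l_j.
$$
Then $l_j/(2j)<h_j\le l_j/j$ and $\sum_{i>j}h_i\le2h_{j+1}<h_j/2$. Call the dyadic intervals of length $l_j$ the \emph{$j$-intervals}. Let $e_j(t)\in\{0,1\}$ be the parity of $\lfloor t/l_j\rfloor$, and let $E$ be the graph of $g:=\sum_{j\ge4}h_je_j$ over $[0,1)$. The oscillation of $g$ on a $j$-interval is at most $2h_{j+1}$.

Let $\mu$ be the image of Lebesgue measure under $t\mapsto(t,g(t))$. Projection onto the first axis shows that $\mu\le\Hm^1|_E$. Covering $E$ by its parts over the $j$-intervals gives $\Hm^1(E)\le\lim_j(1+2h_{j+1}/l_j)=1$. Hence $\mu=\Hm^1|_E$.

Let $x=(t,g(t))$. Clearly $I(x,r)\le1$. Suppose that $l_{j+1}\le r<l_j$ with $j\ge5$. Then $2h_{j+1}\le r/2$. So $B(x,r)$ contains the points $(t',g(t'))$ for which $t'$ lies in the $j$-interval of $t$ and $|t'-t|\le r/2$. Thus $I(x,r)\ge1/4$. It follows that $W$ is bounded on $E$, and (L) holds.

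We check (d). If $r\le l_j/\sqrt j$, then $[t-r,t+r]$ lies in one $j$-interval for all $t$ outside a set of measure at most $2/\sqrt j$. If $r>l_j/\sqrt j$, it lies in one $(j-1)$-interval for all $t$ outside a set of measure at most $2l_j/l_{j-1}$. In both cases the oscillation of $g$ on $[t-r,t+r]$ is at most $2r/\sqrt j$, and so $I(x,r)\ge1-2/\sqrt j$. Hence $I(X,r)\to1$ in probability.

Finally, consider the event that $t$ is at distance less than $h_j/8$ from the left end of its $j$-interval. These events depend on disjoint blocks of binary digits, and their probabilities exceed $1/(16j)$. So, for almost every $t$, infinitely many of them occur. Take such a $j$ and put $r=h_j/2$. If $t'$ lies in the preceding $j$-interval, then $e_j(t')\ne e_j(t)$. Let $i\le j$ be the first index with $e_i(t')\ne e_i(t)$. Then $|g(t)-g(t')|>h_i/2\ge r$. Therefore $\mu(B(x,r))\le r+h_j/8$, that is, $I(x,r)\le5/8$. Thus $\theta_*\le5/8$ $\mu$-a.e. By Lemma \ref{dens}, $\theta_*\ge1$ at almost every point of any $1$-rectifiable subset of $E$. Every such subset is therefore null. $\square$

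\end{document}
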